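\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\FoE}{\mathit{FoE}}
\newcommand{\hl}{\hat\ell}
\newcommand{\hB}{\hat B}

\title{A Short Proof of the Loss Bound for ``Follow or Explore''\\
based on Increasing Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poland and Hutter bounded the regret of the bandit algorithm ``Follow or
Explore'' for countably many experts, growing losses, and an adaptive
adversary. We prove their theorem, for the same algorithm, from one
deterministic lemma and one application of the Hoeffding--Azuma inequality.
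The idea is to rewrite the perturbations as penalties which never decrease
in time and which vanish for some active expert. Then neither the arrival
of new experts nor the changing learning rate needs an argument of its own.
The resulting bound is slightly sharper, and the experts may enter in any
order.
\end{abstract}

\section{Introduction}

A master algorithm repeatedly picks one of several experts and tries to
lose little more than any fixed one of them. In the bandit setup it sees
only the loss of the expert it has picked. Poland and Hutter \cite{PH05a},
building on McMahan and Blum \cite{MB04}, designed the master ``Follow or
Explore'' ($\FoE$) for countably many experts and losses whose range grows
with time. Their main result \cite[Theorem~11]{PH05a} bounds its regret
against an adaptive adversary. It yields guarantees for environments that
react to the master, and for the class of all computable strategies.

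The original proof is a chain of six lemmas, as is the streamlined version
in \cite{PH05b}; see also \cite{Pol08} for this setting. Following Kalai
and Vempala \cite{KV05} and Hutter and Poland \cite{HP05}, the chain passes
through an infeasible algorithm which looks one step ahead. Its longest link
is an induction with correction terms for the learning rate and a separate
case for entering experts, followed by a reduction from adaptive to
oblivious adversaries. We replace the chain by a single potential, defined
in (\ref{eq:potential}), and a single martingale.

Several ingredients are known. Poland \cite{Pol05} handled adaptive
adversaries by applying one virtual perturbation to the realized estimates,
and thereby removed the deviation terms from the expected regret. The
expected perturbed optimum serves as a potential in \cite{ALST14,ALT15}.
The second paper exploits, as we do, that a bandit estimate moves only one
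coordinate; it bounds the expected regret for a fixed learning rate and a
fixed finite class by way of the Hessian. We use instead the observation
from \cite{KV05} that a memoryless leader probably leads by a margin (see
\cite{Har26} for a recent exposition). The bound on the largest perturbation
is from \cite{HP05}, and nonnegative increasing regularizers are standard
for Follow the Regularized Leader \cite{McM17}. Our contribution is a
normalization of the perturbations which gives such a regularizer and also
absorbs the entering experts, together with the one-step passage to the
high probability bound. The only result quoted without proof in deriving
the theorem is the Hoeffding--Azuma inequality.

Section~\ref{sec:algorithm} recalls the algorithm, and
Section~\ref{sec:analysis} contains the complete proof. We recover the
applications in Section~\ref{sec:active} and compare the two proofs in
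Section~\ref{sec:discussion}.

\section{The Algorithm}\label{sec:algorithm}

There are finitely or countably many experts $j$, with prior weights
$w^j>0$ satisfying $\sum_j w^j\le1$, and complexities $k^j=-\ln w^j$.
Expert $j$ enters at time $\tau^j$, and $A_t=\{j:\tau^j\le t\}$ is the set
of \emph{active} experts. For the algorithm to be defined, $A_t$ has to be
finite and nonempty for all $t\ge1$. Fix loss bounds $B_t\ge0$, exploration
rates $\gamma_t\in(0,1]$, and nonincreasing learning rates $\eta_t>0$. Put
\[
 w_t^*=\min_{j\in A_t}w^j,\qquad
 \hB_t=\frac{B_t}{\gamma_t w_t^*},\qquad
 u_t^j=\frac{w^j}{\sum_{a\in A_t}w^a}\quad(j\in A_t).
\]
We write $x_{1:t}=x_1+\dots+x_t$, $x_{<t}=x_{1:t-1}$, and
$x^+=\max\{x,0\}$.

In round $t$ the adversary, who may know the entire past, assigns losses
$\ell_t^j\in[0,B_t]$ to all experts. Then the master selects an expert
$I_t$ as in Figure~\ref{fig:foe}, using fresh randomness, and suffers
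$\ell_t^{\FoE}=\ell_t^{I_t}$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
Initialize $\hl_t^j=0$ for $j\in A_t$ and $\hl_t^j=\hB_t$ for
$j\notin A_t$.\\[3pt]
With probability $1-\gamma_t$, \emph{follow}:\\
\hspace*{1.5em}draw independent standard exponential variables $q_t^j$,
$j\in A_t$,\\
\hspace*{1.5em}play the \emph{leader}
$I_t=\arg\min_{j\in A_t}\{\eta_t\hl_{<t}^j+k^j-q_t^j\}$.\\[3pt]
Otherwise, \emph{explore}:\\
\hspace*{1.5em}play $I_t\sim u_t$ and reset
$\hl_t^{I_t}=\ell_t^{I_t}/(\gamma_tu_t^{I_t})$.
\end{minipage}}
\caption{Round $t$ of $\FoE$ (called $\FoE^\tau$ in \cite{PH05a}).}
\label{fig:foe}
\end{figure}

Let $\F_{t-1}$ be generated by everything that precedes the master's draws
in round $t$, including $\ell_t$, and let $\E_t=\E[\,\cdot\mid\F_{t-1}]$.
Since $u_t^j\ge w_t^*$, the estimated losses have the following properties.
\begin{itemize}
\item[(a)] $0\le\hl_t^j\le\hB_t$ for all $j$, and
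$\hl_{1:t}^j=\hB_{1:t}$ for $j\notin A_t$.
\item[(b)] At most one $j\in A_t$ has $\hl_t^j\ne0$.
\item[(c)] $\E_t\hl_t^j=\ell_t^j$ for $j\in A_t$.
\end{itemize}

\section{Analysis for Arbitrary Priors}\label{sec:analysis}

Let $p_t^j$ be the probability, over the perturbations alone, that
$j\in A_t$ is the leader in round $t$. It is a function of $\hl_{<t}$, and
ties have probability zero. We work with the discounted estimate
\[
 c_t=\e^{-\eta_t\hB_t}\sum_{j\in A_t}p_t^j\hl_t^j\ \in\ [0,\hB_t]
\]
of the leader's loss. With $\lesssim$ denoting an inequality up to additive
terms, the plan is
\[
 \ell^{\FoE}_{1:T}-\ell^i_{1:T}\ \lesssim\
 c_{1:T}-\hl^i_{1:T}\ \lesssim\ 0 .
\]
We begin with the second relation, which holds however the game has gone.

\begin{Lemma}\label{lem:path}
{\upshape[$c\lesssim\hl^i$]} In every run of $\FoE$, for all $T\ge1$ and
all experts $i$,
\[
 c_{1:T}\le\hl^i_{1:T}+k^i/\eta_T .
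\]
\end{Lemma}

\begin{proof}
Freeze the run, so that all $\hl_t^j$ are just numbers. Take new independent
standard exponential variables $q^j$, one for each expert. They are the only
source of randomness in this proof. Put $z^j=q^j-k^j$, and define penalties
and a potential by $R_0^j=V_0=0$ and
\begin{equation}\label{eq:potential}
 R_t^j=\frac1{\eta_t}\Big(\max_{a\in A_t}z^a-z^j\Big)^+,\qquad
 V_t=\min_{j\in A_t}\big\{\hl^j_{1:t}+R_t^j\big\}.
\end{equation}
Some active expert has penalty zero, so $0\le V_t\le\hB_{1:t}$. By (a),
this implies
\begin{equation}\label{eq:all}
 V_t\le\hl^j_{1:t}+R_t^j\qquad\text{for every $j$, active or not.}
\end{equation}

Fix $t\ge1$ and let $S^j=\hl^j_{<t}+R_t^j$. The penalties are nondecreasing
in time, because $A_t$ and $1/\eta_t$ are. Hence (\ref{eq:all}) at time
$t-1$ gives $S^j\ge V_{t-1}$ for all $j$. By (b), there is an $m\in A_t$
such that $\hl_t^j=0$ for all other active $j$. Let $x=\hl_t^m$, and let
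$D=\min_{j\in A_t\setminus\{m\}}S^j-S^m$ be the lead of $m$, with
$\min\emptyset=\infty$. If $D\ge x$, then $V_t=S^m+x$, and in any case
$V_t\ge\min_{j\in A_t}S^j$. Therefore
\begin{equation}\label{eq:step}
 V_t\ge V_{t-1}+x\,\one\{D\ge x\}.
\end{equation}

On $A_t$, the number $\eta_tS^j$ equals the score
$\eta_t\hl^j_{<t}+k^j-q^j$ plus a term common to all $j$. So
$\Prob[D\ge0]=p_t^m$, and $\eta_tD=q^m-\theta$ with $\theta$ independent of
$q^m$. Conditioning on $\theta$ and using
$\Prob[q^m\ge s]=\min\{1,\e^{-s}\}$, we get
\[
 \Prob[D\ge x]=\Prob[q^m\ge\theta+\eta_tx]
 \ge\e^{-\eta_tx}\,\Prob[q^m\ge\theta]\ge\e^{-\eta_t\hB_t}p_t^m .
\]
Thus (\ref{eq:step}) yields $\E V_t-\E V_{t-1}\ge c_t$. Summing over $t$
and applying (\ref{eq:all}),
\[
 c_{1:T}\le\E V_T\le\hl^i_{1:T}+\E R_T^i .
\]
Finally, $Z=\sup_jz^j$ satisfies
$\Prob[Z>s]\le\sum_j\e^{-k^j-s}\le\e^{-s}$ for $s\ge0$, so $\E Z\le1$.
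Since $\eta_TR_T^i\le Z-z^i$ and $\E z^i=1-k^i$, we have
$\E R_T^i\le k^i/\eta_T$.
\end{proof}

For the first relation we use the Hoeffding--Azuma inequality
\cite[Lemma~A.7]{CL06} in the following form. If $Y_t$ is $\F_t$-measurable
and lies in a fixed interval $[-b_t,b_t]$, then with probability at least
$1-\delta$,
\begin{equation}\label{eq:azuma}
 \sum_{t=1}^T(Y_t-\E_tY_t)\le
 \sqrt{2\ln\tfrac1\delta\,\textstyle\sum_{t=1}^Tb_t^2}\,.
\end{equation}

\begin{Theorem}\label{th:main}
{\upshape[Regret of $\FoE$]} Fix an expert $i$, a time $T\ge1$, and
$\delta\in(0,1)$, and let
\[
 \Delta_T^i=\frac{k^i}{\eta_T}+\sum_{t=1}^{\tau^i-1}\hB_t
 +\sum_{t=1}^T\eta_t\hB_tB_t+\sum_{t=1}^T\gamma_tB_t .
\]
Against any adaptive adversary,
$\E[\ell^{\FoE}_{1:T}-\ell^i_{1:T}]\le\Delta_T^i$, and with probability at
least $1-\delta$,
\[
 \ell^{\FoE}_{1:T}-\ell^i_{1:T}\le\Delta_T^i+
 \sqrt{2\ln\tfrac1\delta\,\textstyle\sum_{t=1}^T(\hB_t+B_t)^2}\,.
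\]
\end{Theorem}

\begin{proof}
Let $Y_t=(\ell_t^{\FoE}-\ell_t^i)-(c_t-\hl_t^i)$, so that
$|Y_t|\le B_t+\hB_t$. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:regret}
 \ell^{\FoE}_{1:T}-\ell^i_{1:T}\le k^i/\eta_T+Y_{1:T}.
\end{equation}
Write $\mu_t=\sum_{j\in A_t}p_t^j\ell_t^j\in[0,B_t]$. The definition of
$\FoE$, property (c), and $\e^{-y}\ge1-y$ give
\begin{align*}
 \E_t\ell_t^{\FoE}&\le\mu_t+\gamma_tB_t,\\
 \E_tc_t&=\e^{-\eta_t\hB_t}\mu_t\ \ge\ \mu_t-\eta_t\hB_tB_t,\\
 \E_t\hl_t^i&\le\ell_t^i+\hB_t\one\{t<\tau^i\}.
\end{align*}
Hence $k^i/\eta_T+\sum_{t=1}^T\E_tY_t\le\Delta_T^i$. Take expectations in
(\ref{eq:regret}) for the first claim, and apply (\ref{eq:azuma}) for the
second.
\end{proof}

This contains \cite[Theorem~11]{PH05a}. That theorem assumes in addition
that $\tau^j$ is monotone in $k^j$, and bounds the regret, with probability
$1-\delta$, by
\[
 \frac{k^i+1}{\eta_T}+\sum_{t=1}^{\tau^i-1}\hB_t
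 +\sum_{t=1}^T\frac{\eta_t\hB_tB_t}{w_t^*}+\sum_{t=1}^T\gamma_tB_t
 +\sqrt{2\ln\tfrac4\delta}
 \left(\sqrt{\textstyle\sum_{t=1}^T\hB_t^2}
 +\sqrt{\textstyle\sum_{t=1}^TB_t^2}\right).
\]
Our bound is no larger, term by term, by $w_t^*\le1$ and the triangle
inequality in $\mathbb R^T$. The choice $w^j\equiv1/n$, $\tau^j\equiv1$
likewise gives the uniform case \cite[Theorem~7]{PH05a}, including its term
$(\ln n)/\eta_T$. The bounds in expectation of both theorems follow too,
without their $\delta$-dependent terms. (For an adaptive adversary
$\ell^i_{1:T}$ is random, so it belongs inside the expectation.)

We next recover the rates for the schedules of \cite{PH05a}. Their
nonuniform schedules can leave the first rounds without an active expert.
In cases (ii) and (iii) we therefore let one expert of the largest weight
$w_{\max}$ enter at time~$1$.

\begin{Cor}\label{cor:rates}
Let $\gamma_t=t^{-1/4}$ and $\eta_t=t^{-3/4}$, and consider any of the cases
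\[
\begin{array}{rlll}
 \mathrm{(i)}& B_t\le t^{1/8},& \tau^j\equiv1,\ w^j\equiv1/n,& K^i=1,\\[2pt]
 \mathrm{(ii)}& B_t\le1,& \tau^j=\lceil(w^j)^{-8}\rceil,&
   K^i=(w^i)^{-11},\\[2pt]
 \mathrm{(iii)}& B_t\le t^{1/16},& \tau^j=\lceil(w^j)^{-16}\rceil,&
   K^i=(w^i)^{-22}.
\end{array}
\]
The regret with respect to expert $i$ is at most $O(K^i+T^{7/8})$ in
expectation, and at most $O\big(K^i+T^{7/8}\sqrt{\ln(\e/\delta)}\big)$ with
probability at least $1-\delta$. The constants depend only on $w_{\max}$.
Almost surely, $\limsup_T(\ell^{\FoE}_{1:T}-\ell^i_{1:T})/T\le0$ for all
$i$.
\end{Cor}

\begin{proof}
If $\lceil(w^j)^{-\alpha}\rceil\le t$, then $w^j\ge t^{-1/\alpha}$. So in
all cases $\hB_t\le t^{3/8}/w_{\max}$ and $B_t\le t^{1/8}$. The first sum
in $\Delta_T^i$ is thus $O((\tau^i-1)^{11/8})=O(K^i)$, the other two are
$O(T^{7/8})$, and $\sum_{t\le T}(\hB_t+B_t)^2=O(T^{7/4})$. Comparing $k^i$
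with $T^{1/8}$ shows $k^iT^{3/4}\le(k^i)^7+T^{7/8}=O(K^i+T^{7/8})$. For the
last claim, use $\delta=T^{-2}$ and the Borel--Cantelli lemma.
\end{proof}

\section{Active Expert Problems and the Universal Master}\label{sec:active}

If the environment reacts to our moves, the merit of an expert may show only
after it has been followed for a while. The remedy of \cite{PH05a} is to let
round $t$ consist of a block of $B_t$ single games, each with loss in
$[0,1]$. Here $\ell_t^j$ is the loss expert $j$ would incur if it controlled
block $t$, starting from the situation actually reached. Regret refers to
these losses.

\begin{Cor}\label{cor:active}
Use blocks of length $B_t=\lfloor t^\beta\rfloor$, with $\beta=\frac18$ in
case {\upshape(i)} or $\beta=\frac1{16}$ in case {\upshape(iii)} of
Corollary~\ref{cor:rates}. After $N\ge2$ single games, the regret with
respect to expert $i$ is at most
\[
 O\big(K^i+N^{14/17}\sqrt{\ln N}\big)=O\big(K^i+N^{9/10}\big),
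\]
both in expectation and with probability at least $1-N^{-2}$.
\end{Cor}

\begin{proof}
The number of completed blocks is $T=O(N^{1/(1+\beta)})=O(N^{16/17})$.
Apply Corollary~\ref{cor:rates} to them with $\delta=N^{-2}$. The unfinished
block adds at most $B_{T+1}=O(N^{1/8})$.
\end{proof}

The universal master of \cite{PH05a} is obtained by taking as experts the
programs of a universal Turing machine, with weights $2^{-\mathrm{length}}$.
For a prefix-free encoding these weights sum to at most one, so
Corollary~\ref{cor:active} applies to every computable strategy.

\section{Discussion}\label{sec:discussion}

Measuring each $z^j$ from the largest active one changes no decision of the
algorithm, but it removes most of the bookkeeping. Since the penalties are
nonnegative, lowering the learning rate cannot lower the potential. Since
one of them is zero, a newcomer with maximal estimated loss cannot lower it
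either. This replaces the induction in \cite[Lemma~9]{PH05a} and shows that
the order of entry is irrelevant. The increment (\ref{eq:step}) is read off
directly, so no infeasible algorithm is needed. As Lemma~\ref{lem:path}
holds for every run, no reduction to oblivious adversaries is needed either.

The single martingale also settles a point of conditioning. The proof of
\cite[Lemma~9]{PH05a} freezes all exploration draws, while its statement
averages the left-hand side over the current draw. In that form the
inequality does not hold in every run. With one expert of weight one and
unit losses, a run without exploration would give $T\le1/\eta_T$. So the
fluctuation of the master's own estimated loss has to be controlled as well.
Including $c_t$ in $Y_t$ does this at no cost, because $c_t-\hl_t^i$ is still
bounded by $\hB_t$ in absolute value. In particular, the theorem of Poland
and Hutter holds with the constants they stated.

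\end{document}
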